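\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Har}{\mathsf{H}}

\begin{document}
\sloppy

\title{Colluding Relays in Canonical Combination Networks: Directed Secrecy Capacity and a Logarithmic Gain from Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider perfectly secure multicast over canonical combination networks (CCNs) with mincut $h$ and $m$ coding points, when any $k<h$ passive relays may collude and every node has private randomness. We determine the secrecy capacity of the directed CCN for all $m$, $h$ and $k$. For $m\geq h+k$ it equals $(h-k)^2/h$ up to $k=h/2$, and is governed by a harmonic sum beyond that point, ending at $1/(1+\sum_{i<h}1/i)$ for $k=h-1$. As $m\to\infty$, the capacity of the undirected CCN tends to $h-k$, and that of the bidirected CCN is asymptotically between $h-k$ and $2(h-k)$. For large $m$, feedback therefore multiplies the capacity by a factor of order $1+\log\frac{h}{h-k}$.
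\end{abstract}

\section{Introduction}
Suppose that a source multicasts a confidential message through relays that follow the protocol, but some of which compare notes. If the adversary taps $k$ edges of an acyclic network with mincut $h$, rate $h-k$ is achievable \cite{cai}. A tapped node is more harmful, since a coding node may hear $h$ symbols in order to send one. We ask how large the resulting loss is, and how much of it feedback can recover.

For general graphs such questions are hard \cite{cui,huang}, and canonical combination networks (CCNs) have served as a test case \cite{untrusting,mfpd}. The closest work to ours is that of Mishra, Fragouli, Prabhakaran and Diggavi \cite{mfpd}, who treat one tapped node. For directed CCNs with $m>h$ coding points they prove the outer bound $(h-1)^2/h$, and attain it if $h=2$, if $m=h+1$, or if $h=3$ and $m\leq 6$. They then exceed this bound on undirected and bidirected CCNs, for which their outer bounds are $h-1$ and $h$. With one tapped node, the ratio gained by feedback thus tends to $1$ as $h$ grows.

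Schemes against colluding nodes have been built from regenerating codes \cite{srk,sneak,sayyari}. On a directed CCN, the secure product-matrix code of \cite{srk} gives rate $(h-k)(h-k+1)/(2h)$, which is $1/h$ for $k=h-1$. Sayyari and Langberg \cite{sayyari} obtain rate $h-k$ when every node is $h$-vertex connected from the source, a condition that CCNs violate. They also give achievable rates under weaker connectivity.

In this paper we find the secrecy capacity of every directed CCN against any number $k<h$ of colluding relays, allowing private randomness at all nodes. The outer bound covers nonlinear protocols, and a linear scheme meets it. For $m\geq h+k$ the capacity is $(h-k)/\Lambda$, where $\Lambda$ is an explicit harmonic sum between $1+\ln\frac{h}{h-k}$ and $2+\ln\frac{h}{h-k}$. We then show that, as $m\to\infty$, undirected edges gain exactly the factor $\Lambda$, while backward edges gain between $\Lambda$ and $2\Lambda$. The last statement rests on an outer bound that charges many receivers to the same set of edges.

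Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:ex} explains through examples where the harmonic sum comes from. Section~\ref{sec:dir} gives the directed capacity and Section~\ref{sec:fb} treats feedback. The optimal directed scheme is constructed in the Appendix.

\section{Notation and setup}\label{sec:setup}
A source $S$ holds a uniform message $\W$. Edges carry symbols of a finite field $\F$, and logarithms in entropies are to base $|\F|$. Each node has finite-valued private randomness, independent of $\W$ and across nodes. Transmissions follow a schedule fixed in advance, and each is an arbitrary function of what its sender knows at that time. An $N$-round protocol must satisfy the following.\\
$\bullet$ \textit{Edge use}: an edge carries at most one symbol per round.\\
$\bullet$ \textit{Decodability}: every receiver recovers $\W$ without error.\\
$\bullet$ \textit{Secrecy}: the joint view of any $k$ relays is independent of $\W$.\\
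Here a relay is any node other than the source and the receivers. The \textit{secrecy capacity} is the supremum of $H(\W)/N$ over all fields and protocols.

We describe schemes as a fixed number of successive phases. If a scheme delivers $K$ symbols and uses each edge at most $N$ times in total, then the capacity is at least $K/N$. Indeed, we can start an independent copy every $N$ rounds and advance all running copies by one phase every $N$ rounds.

\paragraph*{Canonical combination networks} Let $m\geq h>k\geq1$, $[h]=\{1,\ldots,h\}$ and $\mathcal J=\{h+1,\ldots,m\}$. The \emph{directed} $(m,h)$-CCN has the edges $S\to S_i$, $S_i\to A_i$ and $S_i\to A_j$ for $i\in[h]$ and $j\in\mathcal J$, and the edges $A_j\to B_j$ for $1\leq j\leq m$. For every set of $h$ nodes $B_j$ there is one receiver, with an edge from each of them. The nodes $A_j$ with $j\in\mathcal J$ are called non-trivial. In the \emph{undirected} CCN each use of an edge may be in either direction. In the \emph{bidirected} CCN every edge is accompanied by a reverse edge. We denote the three capacities by $C_{\rm d}$, $C_{\rm u}$ and $C_{\rm b}$, and put
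\[
n=m-h,\quad \delta=h-k,\quad \ell=\min(k,n),\quad q=\lfloor \ell/\delta\rfloor .
\]
With $\Har_q=\sum_{i=1}^q 1/i$ and $\Har_0=0$, we define
\begin{equation}\label{eq:Lambda}
\Lambda=\Har_q+\frac{\ell+\delta}{(q+1)\delta}
=1+\int_0^{\ell/\delta}\frac{dx}{\lceil x\rceil}.
\end{equation}
We write $x^+=\max(x,0)$ and $\bar I=[h]\setminus I$.

\paragraph*{Shares} Fix distinct $\alpha_1,\ldots,\alpha_m\in\F$. Let $f$ be a polynomial of degree less than $h$ whose $k$ lowest coefficients are uniform keys and whose other $\delta$ coefficients are message symbols. The values $\sigma_j=f(\alpha_j)$ are the shares of a ramp scheme \cite{ramp}: any $k$ are independent of the message, and any $h$ determine it. By interpolation, $\sigma_j=\sum_{i\in[h]}\lambda_{ij}\sigma_i$ for fixed coefficients $\lambda_{ij}$.

\paragraph*{Adversaries} In all our schemes, the nodes $A_1,\ldots,A_h$ and $B_1,\ldots,B_m$ only forward what they hear. It therefore suffices to check secrecy against the \emph{adversary $(I,J)$}, which holds $S_i$ for $i\in\bar I$ and $A_j$ for $j\in J$. Here $J\subseteq\mathcal J$, $|J|\leq\ell$ and $|I|=|J|+\delta$.

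\section{Illustrating examples}\label{sec:ex}
The counts in this section are meant as a guide; the proofs follow later. Let $Z_i$ be everything sent on $S\to S_i$.

\paragraph*{Example with $k=h-1$ and $n\geq k$} An adversary holding $b-1$ non-trivial nodes and $h-b$ of the $S_i$ knows nothing about $\W$. With one more non-trivial node it could decode. That node brings news from only $b$ of the $S_i$, so on average each of them must disclose a further $H(\W)/b$ symbols of its $Z_i$. This happens for $b=1,\ldots,h-1$. After these steps the adversary holds $h-1$ non-trivial nodes, and any one $Z_i$ would let it decode, so $H(\W)$ symbols of $Z_i$ must still be hidden. This suggests $N\geq(1+\Har_{h-1})H(\W)$.

\paragraph*{Example with $h=3$, $k=2$ and $m\geq5$} The bound just suggested is rate $2/5$. To reach it, give each $S_i$ five symbols. Two are unconstrained, two belong to zero-sum triples, and one is common to all $S_i$. A party that misses $s=1,2,3$ of the $Z_i$ then faces $2,6,11$ unknowns.

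Node $S_i$ sends $A_j$ the values at $\alpha_j$ of a constant, a linear and a quadratic polynomial. The two lower coefficients of the quadratic are private keys of $S_i$. All other coefficients are linear forms in $Z_i$. Node $A_j$ forwards one combination of the constants, two of the linear polynomials and two of the quadratics. The last two combinations are the same for all $j$.

A receiver served by $s=1,2,3$ non-trivial nodes obtains $1+1+0$, $2+4+0$ and $3+6+2$ equations free of private keys, which is just enough. An adversary holding $b=0,1,2$ non-trivial nodes misses $b+1$ of the $Z_i$ and learns $0,2,3$ forms in each. It has $0,4,9$ equations, always two short. Lemma~\ref{lem:scheme} turns this count into a scheme of rate $2/5$.

\paragraph*{\bf Intuition} Without feedback, all correlation among the $S_i$ has to pass through their single incoming edges, and coalitions of different compositions each claim a part of these edges. With feedback, the non-trivial nodes can supply the correlation, provided enough of them are outside the coalition.

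\section{Directed CCN with $k$-node adversary}\label{sec:dir}
We begin with the outer bound, and then state that it is always attained.

\begin{theorem}\label{thm:outer}
For all $m\geq h>k\geq1$, the directed $(m,h)$-CCN with a $k$-node adversary has $C_{\rm d}\leq\delta/\Lambda$.
\end{theorem}
\begin{IEEEproof}
Fix an $N$-round protocol and let $Z=(Z_1,\ldots,Z_h)$. For $I\subseteq[h]$ and $J\subseteq\mathcal J$, let $Y_{I,J}$ be everything sent from the $S_i$, $i\in I$, to the $A_j$, $j\in J$. Let $\eta(b)$ be the average of $H(Z_i|Y_{i,J})$ over $i\in[h]$ and $|J|=b$. Note that $\eta(0)\leq N$.

\textit{One adversary and one receiver:} Let $0\leq b\leq t\leq\min(b+\delta,\ell)$. Choose $T\subseteq I\subseteq[h]$ and $J\subseteq J'\subseteq\mathcal J$ with $|I|=b+\delta$, $|J|=b$ and $|T|=|J'|=t$. The adversary $(I,J)$ sees $\Omega=(Z_{\bar I},Y_{I,J})$, so $I(\W;\Omega)=0$.

Consider the receiver attached to the $B_j$ with $j\in\bar T\cup J'$. Its view is a function of $(Z_{\bar T},Y_{T,J'})$ and of randomness independent of $(\W,Z,Y_{T,J'})$. Hence $H(\W|Z_{\bar T},Y_{T,J'})=0$.

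Put $V_i=Y_{i,J'}$ for $i\in T$ and $V_i=Z_i$ for $i\in I\setminus T$. Then
\begin{align*}
H(\W)&\stackrel{(a)}{=}I(\W;V_I|\Omega)\\
&\leq H(V_I|\Omega)-H(V_I|\Omega,\W,Z)\\
&\stackrel{(b)}{\leq}\sum_{i\in I}I(Z_i;V_i|Y_{i,J})\\
&=\sum_{i\in I}H(Z_i|Y_{i,J})-\sum_{i\in T}H(Z_i|Y_{i,J'}).
\end{align*}
Step (a) uses the two facts above. For (b), note that given $(\W,Z)$, the outputs of different $S_i$ are independent, and the law of those of $S_i$ depends only on $Z_i$. Thus $H(V_I|\Omega,\W,Z)=\sum_i H(V_i|Y_{i,J},Z_i)$, while $H(V_I|\Omega)\leq\sum_iH(V_i|Y_{i,J})$. Averaging over all choices of the four sets gives
\begin{equation}\label{eq:key}
(b+\delta)\,\eta(b)\geq H(\W)+t\,\eta(t).
\end{equation}

\textit{Chaining the constraints:} Taking $(b,t)=(\ell,\ell)$ gives $\eta(\ell)\geq H(\W)/\delta$. Taking $(b,t)=(q\delta,\ell)$ then gives
\[
\eta(q\delta)\geq\frac{H(\W)}{\delta}\cdot\frac{\ell+\delta}{(q+1)\delta}.
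\]
Finally, for $1\leq p\leq q$, taking $(b,t)=((p-1)\delta,p\delta)$ gives
\[
\eta((p-1)\delta)-\eta(p\delta)\geq\frac{H(\W)}{p\delta}.
\]
Adding the last two displays, with $p=1,\ldots,q$, we obtain $N\geq\eta(0)\geq\Lambda H(\W)/\delta$.
\end{IEEEproof}

This proof uses the capacity of the $h$ source edges and of no others. Nevertheless the bound can be met with every edge limited to unit capacity, however large $m$ is.

\begin{theorem}\label{thm:dir}
For all $m\geq h>k\geq1$, with private randomness at the relays, the directed $(m,h)$-CCN with a $k$-node adversary has secrecy capacity
\[
C_{\rm d}=\frac{h-k}{\Lambda}.
\]
Linear schemes suffice over every sufficiently large field.
\end{theorem}
\begin{IEEEproof}
The scheme is given in the Appendix.
\end{IEEEproof}

The capacity does not depend on $m$ once $m\geq h+k$. In that range (\ref{eq:Lambda}) gives
\[
C_{\rm d}=\begin{cases}
(h-k)^2/h, & k\leq h/2,\\
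2(h-k)^2/(3h-2k), & h/2\leq k\leq 2h/3,\\
1/(1+\Har_{h-1}), & k=h-1.
\end{cases}
\]
The first line reduces to the outer bound of \cite{mfpd} at $k=1$. For $k>h/2$ we have $\Lambda<1+k/\delta$, so the capacity is strictly above $(h-k)^2/h$. In general, the inequalities $1/(1+x)\leq1/\lceil x\rceil\leq\min(1,1/x)$ show that for $m\geq h+k$,
\[
1+\ln\frac{h}{h-k}\leq\Lambda\leq 2+\ln\frac{h}{h-k}.
\]

\section{Undirected and bidirected CCN}\label{sec:fb}
We now show that for large $m$ feedback removes the factor $\Lambda$, and gains little beyond it. Table~\ref{tab} collects the limiting values.

\begin{table}[t]
\caption{Bounds for a $k$-node adversary as $m\to\infty$, with $\delta=h-k$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
CCN & Inner & Outer\\
\hline
Directed (any $m$) & $\delta/\Lambda$ & $\delta/\Lambda$\\
Undirected & $\delta$ & $\delta$\\
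Bidirected & $\delta$ & $\min\{2\delta,\ \delta+2\sqrt{\delta\ln\delta}+3\}$\\
Bidirected, $\delta=1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{Undirected CCN}
\begin{theorem}\label{thm:und}
For $n>k$, the undirected $(m,h)$-CCN with a $k$-node adversary satisfies
\[
\delta\min\Big\{1,\frac{h(n-k)}{(k+1)(n-k+2h-2)}\Big\}\leq C_{\rm u}\leq\delta .
\]
In particular, $C_{\rm u}\to h-k$ as $m\to\infty$. If $k\leq h-2$ and $n\geq k+\frac{2(h-1)(k+1)}{h-k-1}$, then $C_{\rm u}=h-k=\Lambda C_{\rm d}$.
\end{theorem}
\begin{IEEEproof}
The outer bound is the cut argument of \cite[Sec.~III]{mfpd}. Given the symbols $U$ on the $h$ edges of a receiver, its private randomness is independent of $\W$. Hence $U$ determines $\W$. The symbols on $k$ of these edges are independent of $\W$, so $H(\W)\leq\delta N$.

The scheme combines two standard tools, computation on shares \cite{bgw} and private transmission over disjoint paths \cite{ddwy}. Fix a committee $\Gamma\subseteq[h]$ of size $k+1$. One instance delivers $\delta$ message symbols as follows.
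\begin{enumerate}
\item The source sends the share $\sigma_i$ to $S_i$.
\item Node $S_i$ splits it uniformly as $\sigma_i=\sum_{p\in\Gamma}\sigma_i^p$, and delivers $\sigma_i^p$ privately to $S_p$.
\item For $p\in\Gamma$ and $j\in\mathcal J$, node $S_p$ sends $\sum_i\lambda_{ij}\sigma_i^p$ to $A_j$. The sum of these values is $\sigma_j$.
\item Each $\sigma_j$, $1\leq j\leq m$, is forwarded through $A_j$ and $B_j$ to the receivers.
\end{enumerate}
We run $n-k$ instances together. For step 2 with $p\neq i$, node $S_i$ forms a polynomial of degree less than $n$. Its $k$ lowest coefficients are fresh keys, and the others are the $n-k$ symbols meant for $S_p$. The value at $\alpha_j$ travels through $A_j$, for each $j\in\mathcal J$.

\textit{Secrecy:} Consider the adversary $(I,J)$, and pick $p_0\in\Gamma\cap I$. A delivery between two untapped nodes shows it at most $k$ independent uniform symbols. Any other delivery shows it at most the payload and independent keys. In each instance, those payloads and the rest of its view are functions of $(\sigma_i^p)_{i\in[h],p\neq p_0}$ and $(\sigma_j)_{j\in\bar I\cup J}$. The former are independent of $f$, and the latter are $k$ shares.

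\textit{Rate:} Repeat the above for each of the $h$ cyclic shifts of $\Gamma$, for a total of $h(n-k)$ instances. An edge $S_iA_j$ with $j\in\mathcal J$ is used $(h-1)(k+1)$ times in each direction in step 2, and $(k+1)(n-k)$ times in step 3. Every other edge is used $h(n-k)$ times. This gives the inner bound.
\end{IEEEproof}

\subsection{Bidirected CCN}
The inner bound extends the key set cancellation scheme of \cite{mfpd} to coalitions.

\begin{lemma}\label{lem:bi}
If $m\geq h+2k$, then $C_{\rm b}\geq h-k$.
\end{lemma}
\begin{IEEEproof}
Fix $\mathcal J_0\subseteq\mathcal J$ of size $2k$, and a Cauchy matrix $(\gamma_{jl})_{j\in\mathcal J,l\in\mathcal J_0}$. Each $A_l$, $l\in\mathcal J_0$, draws a uniform vector $\kappa^l\in\F^h$ with coordinate sum zero, and sends $\kappa^l_i$ back to $S_i$. Node $S_i$ receives $\sigma_i$ from the source and sends $\lambda_{ij}\sigma_i+\sum_l\gamma_{jl}\kappa^l_i$ to each non-trivial $A_j$. That node adds its inputs to obtain $\sigma_j$. All shares are then forwarded.

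Condition on the keys known to the adversary $(I,J)$. The vectors $\kappa^l$ with $l\in\mathcal J_0\setminus J$, restricted to $I$, are independent and uniform subject to known coordinate sums. There are at least $k$ of them, so the submatrix of $\gamma$ on $J\times(\mathcal J_0\setminus J)$ has full row rank. Hence the pads arriving from $I$ at the different $A_j$, $j\in J$, are also independent and uniform subject to known sums. The law of the view thus depends on $f$ only through the $k$ shares $(\sigma_j)_{j\in\bar I\cup J}$.
\end{IEEEproof}

Backward edges carry keys, and so they enter cut-set bounds \cite{mfpd,reverse}. The untapped part of the cut around one receiver has $2\delta$ edges. The next bound can be sharper because it treats many receivers together. Its proof compares the protocol with a conditionally independent distribution, in the spirit of the secret key converses of Tyagi and Watanabe \cite{tyagi}.

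\begin{theorem}\label{thm:bi}
Let $d=\binom{m-1}{h-1}$. For every integer $z$ with $\delta\leq z\leq m$, the bidirected $(m,h)$-CCN with a $k$-node adversary satisfies
\[
C_{\rm b}\leq\frac{z(d+1)}{\sum_{t=\delta}^{h}\binom zt\binom{m-z}{h-t}} .
\]
\end{theorem}
\begin{IEEEproof}
Let $\Delta=\{B_1,\ldots,B_z\}$ and let $F$ be all symbols sent by these nodes. There are at most $z(d+1)N$ of them. Let $\mathcal R'$ be the set of receivers with at least $\delta$ neighbors in $\Delta$. Its size is the denominator above.

\textit{Constraints at one receiver:} For $R\in\mathcal R'$, let $U_R$ be the symbols that $R$ exchanges, in both directions, with its neighbors outside $\Delta$. Let $X_R$ consist of its private randomness and the part of $F$ addressed to it. At most $k$ relays together see all of $U_R$, and $(U_R,X_R)$ determines $\W$. Therefore
\begin{equation}\label{eq:one}
I(\W;X_R|U_R)=H(\W).
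\end{equation}

\textit{Change of measure:} Let $\omega$ consist of $\W$, $F$ and the private randomness of all nodes outside $\Delta$. It determines $U=(U_R)_{R\in\mathcal R'}$ and $X=(X_R)_{R\in\mathcal R'}$. Let $P$ be its true law. Let $Q$ be its law when $F$ is replaced by independent uniform symbols and the other nodes apply their usual encoding functions. Then $P(\omega)\leq|\F|^{z(d+1)N}Q(\omega)$ for every $\omega$.

Under $Q$, the $X_R$ and the remaining part $X_0$ of $\omega$, which contains $\W$, are mutually independent. By induction along the schedule, $U=u$ holds exactly when each $R\in\mathcal R'$, and the rest of the network, produces the outputs listed in $u$ on being fed the inputs listed in $u$. For $R$ this is a condition on $(X_R,u_R)$ alone. For the rest of the network it is a condition on $(X_0,u)$ alone. Hence $Q(x|w,u)=\prod_R Q(x_R|u_R)$.

\textit{Summing over receivers:} With entropies taken under $P$,
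\begin{align*}
z(d+1)N&\geq D(P_{\W UX}\|Q_{\W UX})\\
&\stackrel{(a)}{\geq}\mathbb E_P\log\frac{P(X|\W,U)}{\prod_RQ(X_R|U_R)}\\
&\stackrel{(b)}{\geq}\sum_R H(X_R|U_R)-H(X|\W,U)\\
&\geq\sum_R I(\W;X_R|U_R)\stackrel{(c)}{=}|\mathcal R'|\,H(\W).
\end{align*}
Here (a) is the chain rule for divergence, (b) holds because cross-entropy is at least entropy, and (c) is (\ref{eq:one}).
\end{IEEEproof}

\begin{corollary}
If $k=h-1$ and $m\geq3h-2$, then $1\leq C_{\rm b}\leq1+1/\binom{m-1}{h-1}$. For any fixed $h>k\geq1$,
\[
\limsup_{m\to\infty}C_{\rm b}\leq\min\{2\delta,\ \delta+2\sqrt{\delta\ln\delta}+3\}.
\]
\end{corollary}
\begin{IEEEproof}
The first claim is Lemma~\ref{lem:bi} together with the case $z=1$ of Theorem~\ref{thm:bi}. For the second, take $z=\lfloor pm\rfloor$ with $0<p\leq1$. The bound tends to $ph/\Pr[\mathrm{Bin}(h,p)\geq\delta]$. The mean of a binomial variable is a median whenever it is an integer \cite{kaas}, so $ph=\delta$ gives $2\delta$.

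Now put $t=2\sqrt{\delta\ln\delta}$. We are done if $\delta\leq t+3$. We are also done if $\delta+t>h$, since the mincut is $h$. Otherwise take $ph=\delta+t<2\delta$. The Chernoff bound gives $\Pr[\mathrm{Bin}(h,p)<\delta]\leq\exp(-t^2/(4\delta))=1/\delta$. Since $\delta>3$, we have $(\delta+t)\delta/(\delta-1)\leq\delta+t+3$.
\end{IEEEproof}

Thus for $k=h-1$ both forms of feedback gain exactly the factor $1+\Har_{h-1}$ in the limit of large $m$. Our bounds do not determine $C_{\rm u}$ for every finite $m$, nor the limit of $C_{\rm b}$ for $k<h-1$.

\appendix
\subsection{Proof of Theorem~\ref{thm:dir}}
If $m=h$, then $\Lambda=1$ and it suffices to forward shares. We therefore assume $\ell\geq1$.

\paragraph*{Outline} The source superposes MDS codes of different dimensions, as in multilevel diversity coding \cite{smdc}, and hides the message in a coset, as in \cite{cai}. The relays use two kinds of blocks. A plain block leaks a concave function of the number of tapped non-trivial nodes. A masked block, protected by keys drawn at the $S_i$, leaks a convex function. (Keys drawn at relays also appear in \cite{cui}.) Lemma~\ref{lem:scheme} reduces the design to counting dimensions, and Lemma~\ref{lem:weights} finds a mixture of blocks that meets the outer bound.

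We first need a rank criterion. It is a standard consequence of matroid intersection (compare \cite{lovasz}), and we include the derivation. For a subspace $\mathcal C\subseteq(\F^N)^h$ and $T\subseteq[h]$, let $\mathcal C_T$ be the set of $Z\in\mathcal C$ with $Z_i=0$ for all $i\notin T$.

\begin{lemma}\label{lem:rank}
Let $I\subseteq[h]$, and let $\mathcal U_i$, $i\in I$, be subspaces of a finite-dimensional space over $\F$. Suppose that $\dim\sum_{i\in T}\mathcal U_i\geq\dim\mathcal C_T$ for all $T\subseteq I$. Then there are linear maps $\Phi_i:\F^N\to\mathcal U_i$ such that $Z\mapsto\sum_{i\in I}\Phi_iZ_i$ is injective on $\mathcal C_I$.
\end{lemma}
\begin{IEEEproof}
Let $E$ be the set of triples $(i,\phi,y)$, where $i\in I$, $y\in\mathcal U_i$, and $\phi$ is a coordinate of $Z_i$, viewed as a linear form on $\mathcal C_I$. For a subset of $E$, let $\rho_1$ be the rank of its forms $\phi$ and $\rho_2$ the rank of its vectors $y$. By Edmonds' theorem \cite{edmonds}, the largest set independent in both matroids has size $\min_{X\subseteq E}[\rho_1(E\setminus X)+\rho_2(X)]$.

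Given $X$, let $T$ be the set of $i$ for which every $y\in\mathcal U_i$ occurs in some $(i,\phi,y)\in X$. Then $\rho_2(X)\geq\dim\mathcal C_T$. For $i\in I\setminus T$, every coordinate of $Z_i$ occurs in $E\setminus X$. So $\rho_1(E\setminus X)\geq\dim\mathcal C_I-\dim\mathcal C_T$. Hence there is a common independent set of size $\dim\mathcal C_I$. The sum of the maps $Z\mapsto\phi(Z)y$ over this set is injective and has the required form.
\end{IEEEproof}

\paragraph*{From dimension counts to a scheme} Take nonnegative weights $\mu_0,\ldots,\mu_\ell$, $a_1,\ldots,a_\ell$ and $w_0,\ldots,w_\ell$. For integers $s,b\geq0$, define
\begin{align*}
c(s)&=\sum_r\mu_r(s-r)^+,\\
g(s)&=s\sum_ra_r\min(s,r)+\min(s,\ell)\sum_\tau w_\tau(s-\tau)^+,\\
\psi(b)&=\sum_ra_r\min(b,r)+\sum_\tau w_\tau(b-\tau)^+ .
\end{align*}
These will count unknowns, equations at a receiver, and forms leaked by one $S_i$. Consider the conditions
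\begin{align}
&\sum_r\mu_r=N=\sum_r ra_r+\ell\sum_\tau w_\tau,\label{eq:c1}\\
&g(s)\geq c(s)\qquad(0\leq s\leq h),\label{eq:c2}\\
&c(b+\delta)-(b+\delta)\psi(b)\geq K\qquad(0\leq b\leq\ell).\label{eq:c3}
\end{align}
The second example of Section~\ref{sec:ex} has $\mu=(2,2,1)$, $a=(1,1)$, $w=(0,0,1)$, $N=5$ and $K=2$.

\begin{lemma}\label{lem:scheme}
If integer weights and positive integers $N,K$ satisfy (\ref{eq:c1})--(\ref{eq:c3}), then over every sufficiently large field a linear scheme securely delivers $K$ symbols using each edge at most $N$ times.
\end{lemma}
\begin{IEEEproof}
\textit{Source:} Let $\mathcal C$ be the direct sum of $\mu_r$ copies of an $[h,h-r]$ MDS code, for $0\leq r\leq\ell$. Then $\mathcal C\subseteq(\F^N)^h$ and $\dim\mathcal C_T=c(|T|)$. The source picks a codeword $Z$ in a way specified below. It sends $Z_i$ to $S_i$, which forwards it through $A_i$ and $B_i$.

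\textit{Relays:} In each block, every $S_i$ forms a polynomial $f_i$ and sends $f_i(\alpha_j)$ to $A_j$, for all $j\in\mathcal J$. Let $y_j\in\F^h$ be the vector that $A_j$ receives. A \emph{data coefficient} of $f_i$ is a linear form in $Z_i$, to be chosen.
\begin{itemize}
\item There are $a_r$ \emph{plain blocks} of order $r$. Here $\deg f_i<r$ and all coefficients are data. Node $A_j$ outputs $\mathbf G_jy_j$, where the $r\times h$ matrix $\mathbf G_j$ is to be chosen for each node and block.
\item There are $w_\tau$ \emph{masked blocks} of order $\tau$. Here $\deg f_i<h$. The $\tau$ lowest coefficients are fresh private keys of $S_i$ and the others are data. Node $A_j$ outputs $\mathbf Vy_j$, where $\mathbf V$ is a fixed $\ell\times h$ Vandermonde matrix with any $\ell$ columns independent.
\end{itemize}
The outputs are forwarded through $B_j$. By (\ref{eq:c1}), $A_j$ outputs $N$ symbols. Each edge $S_i\to A_j$ carries one symbol per block, hence at most $N$.

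Below we choose coefficients so that certain nonzero polynomials in them do not vanish. The number and degrees of these polynomials are bounded independently of $\F$, so this is possible when $\F$ is large.

\textit{Decodability:} Consider the receiver attached to the $B_j$ with $j\in\bar I\cup J$, where $J\subseteq\mathcal J$ and $|I|=|J|=s$. It knows $Z_{\bar I}$, so it knows $Z$ up to an element of $\mathcal C_I$.

Let $E_\tau\subseteq\F^J$ be the space of evaluations of polynomials of degree less than $\tau$. From a masked block the receiver gets an element of $\F^\ell\otimes\F^J$. It reduces this modulo $\F^\ell\otimes E_\tau$, which removes the keys of all the $S_i$. Let $\mathcal U_i$ be the space of reduced observations that the data coefficients of $S_i$ produce when they range freely. We claim that the $\mathbf G_j$ can be chosen so that, for all receivers and all nonempty $T\subseteq I$,
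\begin{equation}\label{eq:dimU}
\dim\sum_{i\in T}\mathcal U_i\geq g(t),\qquad t=|T|.
\end{equation}

The space on the left is a direct sum over blocks. Since $s\leq h$, a masked block contributes the tensor product of $\F^J/E_\tau$ with the span of the columns of $\mathbf V$ indexed by $T$. Its dimension is $\min(t,\ell)(s-\tau)^+\geq\min(t,\ell)(t-\tau)^+$.

A plain block contributes at least $t\min(t,r)$ for one particular choice of its matrices. Label the elements of $T$, and also $t$ elements of $J$, by the integers modulo $t$. Let node $j$ forward its inputs from $j,j+1,\ldots,j+\min(t,r)-1$. Each $f_i$, $i\in T$, is then seen separately at $\min(t,r)$ distinct points. A minor of order $t\min(t,r)$ is therefore a nonzero polynomial in the entries of the $\mathbf G_j$. Fixing the $\mathbf G_j$ so that none of these minors vanishes proves (\ref{eq:dimU}).

By (\ref{eq:c2}) and (\ref{eq:dimU}), Lemma~\ref{lem:rank} applies. Each $\Phi_i$ that it provides lifts to a choice of the data coefficients of $S_i$. Thus, for each receiver, some minor certifying injectivity on $\mathcal C_I$ is a nonzero polynomial in the entries of these linear forms. We fix the forms so that none of these minors vanishes. Every receiver then recovers $Z$.

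\textit{Secrecy:} Consider the adversary $(I,J)$ with $|J|=b$, and let $i\in I$. In a plain block, the $b$ values of $f_i$ that it sees span at most $\min(b,r)$ linear forms in $Z_i$. In a masked block, given $Z$, they are uniform on a coset of $E_\tau\subseteq\F^J$. This coset is specified by $(b-\tau)^+$ linear forms in $Z_i$. Keys are independent across nodes and blocks. So the law of the view given $Z$ depends only on $Z_{\bar I}$ and on $(b+\delta)\psi(b)$ further forms. By (\ref{eq:c3}), all of these span a space $\mathcal L_{I,J}$ of forms on $\mathcal C$ with
\begin{align*}
\dim\mathcal L_{I,J}&\leq\dim\mathcal C-c(b+\delta)+(b+\delta)\psi(b)\\
&\leq\dim\mathcal C-K .
\end{align*}
Over a large field we can choose $K$ forms on $\mathcal C$ that are linearly independent modulo each $\mathcal L_{I,J}$. The source draws $Z$ uniformly among the codewords on which these $K$ forms equal $\W$. The values of the forms in $\mathcal L_{I,J}$ are then independent of $\W$, and hence so is the view.
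\end{IEEEproof}

\paragraph*{Choice of the weights} It remains to solve (\ref{eq:c1})--(\ref{eq:c3}) at the rate of Theorem~\ref{thm:outer}.

\begin{lemma}\label{lem:weights}
There are nonnegative rational weights satisfying (\ref{eq:c1})--(\ref{eq:c3}) with $N=\Lambda$ and $K=\delta$.
\end{lemma}
\begin{IEEEproof}
We build a function $u$ that plays the role of $\eta$ when (\ref{eq:key}) is tight. For real $x\geq0$ and $0\leq p\leq q$, let
\[
u_p(x)=\sum_{i=1}^p\frac{\delta}{x+i\delta}+\frac{\ell+\delta}{x+(p+1)\delta},
\]
and put $u=\min_pu_p$. For $p\geq1$ and $y=x+p\delta$,
\begin{equation}\label{eq:diff}
u_p(x)-u_{p-1}(x)=\frac{\delta(y-\ell)}{y(y+\delta)} .
\end{equation}
Write $\tau_p=\ell-p\delta$, so that $\tau_{q+1}<0\leq\tau_q$. By (\ref{eq:diff}), $u=u_p$ on the nonnegative part of $[\tau_{p+1},\tau_p]$. In particular $u(0)=\Lambda$ and $u(\ell)=1$.

\textit{Two concave functions:} Each $xu_p(x)$ is concave and increasing. Hence $M(x)=\min(\ell,xu(x))$ is concave and nondecreasing. It equals $xu(x)$ for $x\leq\ell$ and $\ell$ for $x\geq\ell$. Moreover,
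\begin{equation}\label{eq:rec}
(x+\delta)u(x)=\delta+M(x+\delta)\qquad(0\leq x\leq\ell).
\end{equation}
For $x\geq\tau_1$ both sides equal $\ell+\delta$. For smaller $x$ this follows from $u_p(x)=\delta/(x+\delta)+u_{p-1}(x+\delta)$.

The function $u$ is convex on each piece. By (\ref{eq:diff}), its derivative drops by the same amount $\theta=\delta/(\ell(\ell+\delta))$ at each $\tau_p$ in $(0,\ell)$. Therefore
\[
v(x)=u(x)+\theta\sum_{p=1}^q(x-\tau_p)^+
\]
is convex on $[0,\ell]$. Its left derivative at $\ell$ is
\[
-\frac1{\ell+\delta}+q\theta=\frac{q\delta-\ell}{\ell(\ell+\delta)}\leq0 .
\]
So $\Lambda-v$ is concave and nondecreasing on $[0,\ell]$. Like $M$, it vanishes at $0$.

\textit{The weights:} A concave nondecreasing sequence on $\{0,\ldots,\ell\}$ that starts at $0$ is a nonnegative combination of the sequences $\min(\cdot,r)$, $1\leq r\leq\ell$. The $r$th coefficient is the $r$th increment minus the next one, with increment $\ell+1$ taken as zero. We use this to define $\mu_1,\ldots,\mu_\ell$ and $a_1,\ldots,a_\ell$ by
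\begin{align*}
M(s)&=\sum_{r=1}^\ell\mu_r\min(s,r),\\
\Lambda-v(b)&=\sum_{r=1}^\ell a_r\min(b,r).
\end{align*}
The first identity extends to all integers $s\geq0$. We have $\sum_{r\geq1}\mu_r=u(1)\leq\Lambda$, and we put $\mu_0=\Lambda-u(1)$.

Next, put $w_{\tau_p}=\theta$ for $1\leq p\leq q$, and $w_\tau=0$ for all other $\tau<\ell$. Choose $w_\ell$ so that $\sum_\tau\tau w_\tau=1$. It is positive, because $\theta\sum_{p=1}^q\tau_p\leq\theta q\ell=q\delta/(\ell+\delta)<1$. All weights are rational, and
\[
c(s)=\Lambda s-M(s),\qquad \psi(b)=\Lambda-u(b)\quad(b\leq\ell).
\]

\textit{The conditions:} We have $\sum_r\mu_r=\Lambda$ and
\[
\sum_rra_r+\ell\sum_\tau w_\tau=\psi(\ell)+\sum_\tau\tau w_\tau=\Lambda ,
\]
which is (\ref{eq:c1}). For $s\leq\ell$, both $g(s)$ and $c(s)$ equal $s\psi(s)$. For $s\geq\ell$, both are affine with slope $\Lambda$. Thus (\ref{eq:c2}) holds with equality. Finally, by (\ref{eq:rec}), the left side of (\ref{eq:c3}) equals $(b+\delta)u(b)-M(b+\delta)=\delta$.
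\end{IEEEproof}

Conditions (\ref{eq:c1})--(\ref{eq:c3}) are homogeneous. Clearing denominators in Lemma~\ref{lem:weights} and applying Lemma~\ref{lem:scheme} gives $C_{\rm d}\geq\delta/\Lambda$. Together with Theorem~\ref{thm:outer}, this proves Theorem~\ref{thm:dir}.

\end{document}
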